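# The Breakdown Point of BRIDGE-M: Sharp Thresholds for Median-screened Decentralized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often spread over a network that has no central server and contains Byzantine nodes. The BRIDGE framework of Fang, Yang, and Bajwa protects decentralized gradient descent in this setting by screening the models that each node receives. Its median variant, BRIDGE-M, needs no bound on the number of faults, and it performed well in their experiments on Erdős–Rényi networks with almost half of the nodes faulty. Their guarantees, however, cover only the trimmed-mean variant. This paper determines how far such guarantees extend to BRIDGE-M on an Erdős–Rényi network with $M$ nodes, edge probability $p$, i.i.d. data, and randomly placed faults. If a Byzantine node can send different messages to different neighbors, the number of tolerable faults has a sharp threshold at
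$$b_\star=\sqrt{\tfrac{1-p}{p}\,M\log(pM)}.$$
Below the threshold, BRIDGE-M reaches consensus and converges statistically against every attack, for strongly convex and locally strongly convex risks. Above it, an explicit attack drives the iterates to infinity, even in scalar mean estimation. In particular, denser networks tolerate fewer faults. If Byzantine nodes must send the same message to all their neighbors, the threshold rises to $M/2$.

## I. Introduction

A learning algorithm uses finitely many samples to find a model of small statistical risk. In *decentralized learning* the samples are divided among the nodes of a network, and each node alternates between combining its neighbors' models and taking a gradient step on its own data. A *Byzantine* node may send arbitrary messages, so plain averaging has to be replaced by a robust screening rule.

Fang, Yang, and Bajwa [1] proposed the BRIDGE framework with four such rules. They derived consensus and statistical guarantees for the trimmed-mean variant, BRIDGE-T, and left the other three unanalyzed. Among these, the median variant BRIDGE-M stands out. It does not use the number $b$ of Byzantine nodes, and it was the only variant they could run with 24 faults in a 50-node Erdős–Rényi network of edge probability $1/2$. This paper asks how many faults BRIDGE-M actually tolerates on such networks.

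### A. Relationship to prior works

With a trusted server, the median is well understood. Yin et al. [2] showed that gradient descent with coordinate-wise medians tolerates any fixed fraction of faults below $1/2$. In fixed dimension, with $N$ samples per node, its error is $\widetilde O(b/(M\sqrt N)+1/\sqrt{MN}+1/N)$. A server maintains a single model, so consensus is not an issue there.

On incomplete networks, guarantees are known for trimming and related filters [1], [3]–[5], for iterative outlier removal [6], and for clipping [7], [8]. The closest result on the median is negative. Wu, Chen, and Ling [6] give a six-node network with heterogeneous losses on which median screening preserves an initial disagreement. Their example has no faulty nodes, and its iterates stay bounded.

Median consensus has also been studied without gradients. Doerr et al. [9] obtain near-agreement against $O(\sqrt M)$ corruptions per round when nodes sample fresh partners in every round. Zhang and Sundaram [10] give a worst-case topological condition for a fixed graph. No condition that ensures agreement from every starting point can cover the networks considered here. Indeed, Minzer, Sah, and Sawhney [11] show, subject to a numerically verified hypothesis, that $G(M,1/2)$ has a bisection in which every node has a clear majority of its neighbors on its own side.

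We know of no earlier consensus or statistical guarantee for BRIDGE-M on random networks. Table I summarizes the comparison.

| Work | Screening | Network | Result |
|---|---|---|---|
| [2] | median | server | statistical rate up to $b\approx M/2$ |
| [9] | median, no gradients | resampled every round | near-agreement for $b=O(\sqrt M)$ |
| [1], [4] | trimmed mean | fixed, degrees above $2b$ | consensus and statistical rates |
| [6] | median | six nodes | example of disagreement |
| This paper | median | fixed $G(M,p)$ | rates and matching attacks |

*Table I. Comparison with the closest results.*

Several of our ideas have precedents. Tailoring messages to keep nodes apart underlies the dissensus attack of [7]. Tu and Sayed [12] showed, for linear averaging, that evaluating gradients at the uncombined iterate can cause instability. Local broadcast is known to weaken the conditions for exact Byzantine consensus [13]. Our entropy argument adapts the first-moment bound for the binary perceptron [14].

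### B. Our contributions

We locate the tolerance of BRIDGE-M up to a factor $1+o(1)$ in two communication models.

1. For $b\le(1-\epsilon)b_\star$, BRIDGE-M reaches consensus at rate $O(1/t)$ and converges statistically against every attack (Theorems 1 and 2). Boundedness of the iterates, which is assumed in [1], is part of the conclusion.
2. For $b\ge(1+\epsilon)b_\star$, an explicit attack makes it diverge on a scalar quadratic problem, starting from exact consensus (Theorem 3).
3. If faulty nodes must broadcast, as in the experiments of [1], Theorems 1 and 2 hold for all $b\le(1/2-\epsilon)M$. This range is optimal.

For constant $p$, our statistical rate matches that of the server-based median up to logarithms. The ability to send different messages lowers the tolerance on these networks from $M/2$ to order $\sqrt{M\log M}$.

### C. Notation and organization

Vectors are bold, $[\mathbf a]_k$ is the $k$-th entry of $\mathbf a$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $h(q)=-q\log q-(1-q)\log(1-q)$.

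All limits are taken as $M\to\infty$, and "with high probability" means with probability $1-o(1)$. The number $\epsilon\in(0,1/2)$ and the constants $p_0,K,L,L',\lambda,\Gamma$ below are fixed. All other parameters may vary with $M$. Inequalities are asserted for all sufficiently large $M$, uniformly in the iteration and in the attack.

Sections II and III describe the problem and the algorithm. Section IV gives the guarantees, Section V gives the attack, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Preliminaries

Let $f(\mathbf w,\mathbf z)$ be the loss of a model $\mathbf w\in\mathbb R^d$ on a sample $\mathbf z$. Let $F(\mathbf w)=\mathbb E f(\mathbf w,\mathbf z)$ be the statistical risk, $\mathbf w^*$ a stationary point of $F$, and $\mathbb W$ the closed ball of radius $\Gamma$ around $\mathbf w^*$.

**Assumption 1 (Smoothness and local strong convexity).** On $\mathbb W$, the gradient $\nabla f(\cdot,\mathbf z)$ is almost surely $L'$-Lipschitz and bounded in norm by $L$, and $F$ is $\lambda$-strongly convex.

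Nothing is assumed outside $\mathbb W$, so the risk may be nonconvex.

### B. System model for decentralized learning

The node set $\mathcal J=\{1,\dots,M\}$ consists of a set $\mathcal B$ of $b$ Byzantine nodes and a set $\mathcal R$ of $r=M-b$ nonfaulty nodes. Each $j\in\mathcal R$ holds $N$ samples, all i.i.d. Its local risk is $f_j(\mathbf w)=\frac1N\sum_{n}f(\mathbf w,\mathbf z_{jn})$.

**Assumption 2 (Spread of the local gradients).** There is a $\sigma\ge M^{-K}$ such that, for all $\mathbf w\in\mathbb W$ and all $k$, the variable $[\nabla f_j(\mathbf w)]_k$ has a density that is at most $1/\sigma$ everywhere and at least $1/(K\sigma)$ between its $\epsilon/4$- and $(1-\epsilon/4)$-quantiles.

Necessarily $K\ge1$ and $\sigma\le2L$. Typically $\sigma\asymp N^{-1/2}$. Write $\mathbf m(\mathbf w)$ for the coordinate-wise median of the law of $\nabla f_j(\mathbf w)$, and set
$$\omega=\sup_{\mathbf w\in\mathbb W}\|\mathbf m(\mathbf w)-\nabla F(\mathbf w)\|.$$
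This bias vanishes for symmetric gradient noise. Under bounded absolute skewness it is $O(\sigma\sqrt{d/N})$ for large $N$, by the Berry–Esseen theorem.

**Example 1.** Let $f(w,z)=\frac12(w-z)^2$ with $z$ uniform on $[-1,1]$, and let $N\le M$. The local sample mean is log-concave with standard deviation $\sigma=(3N)^{-1/2}$. The maximum of such a density lies in $[1/(\sqrt{12}\sigma),1/\sigma]$, and the density is a concave function of the quantile level [15, Appendix B]. Both assumptions therefore hold for any $\Gamma$, with $\lambda=L'=1$, $L=\Gamma+1$, $K=14/\epsilon$, and $\omega=0$.

**Assumption 3 (Random network).** The network is an undirected Erdős–Rényi graph $G(M,p)$, drawn once and independently of the data. The set $\mathcal B$ is fixed before either is drawn. With $\Delta=pM$, we have $p\le p_0<1$, $\Delta\to\infty$, and $d\log M=\Delta^{o(1)}$.

For fixed $d$, the last condition says that the mean degree grows faster than every power of $\log M$.

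### C. Byzantine-resilient decentralized learning

**Definition 1.** In the *point-to-point model*, a Byzantine node sends an arbitrary vector to each neighbor in each iteration. In the *broadcast model*, it must send the same arbitrary vector to all its neighbors. In both models the Byzantine nodes may collude, and they know the graph, the data, and the history.

## III. Median-screened Decentralized Gradient Descent

In iteration $t$ of BRIDGE-M [1], each $j\in\mathcal R$ sends $\mathbf w_j(t)$ to its neighbors. It computes the coordinate-wise median $\mathbf y_j(t)$ of $\mathbf w_j(t)$ and the vectors it receives, and sets
$$\mathbf w_j(t+1)=\mathbf y_j(t)-\rho(t)\nabla f_j(\mathbf w_j(t)),\qquad \rho(t)=\frac1{\lambda(t+t_0)}.\tag{1}$$
Throughout, all nonfaulty nodes start at a common point $\mathbf w_0$, and $t_0\ge\Delta/\sigma$.

The median of an even number of values is the average of the two middle ones. We often use two elementary facts. If the median lies in a half-line, then so do at least half of the values. If more than half of the values lie in a half-line, then so does the median.

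For $S\subseteq\mathcal J$, let $n_j(S)$ count the members of $S$ among $j$ and its neighbors. Define
$$\kappa=\sqrt{\frac d\Delta}\,\log M,\qquad \eta=K\sigma\Big(\frac bM+13\kappa\Big),\qquad \Xi=\frac{\omega+2\sqrt d\,\eta}{\lambda}.$$
Note that $\kappa=\Delta^{-1/2+o(1)}$, that $pb_\star=\sqrt{(1-p)\Delta\log\Delta}$, and that $b_\star=o(\kappa M)$.

## IV. BRIDGE-M: Convergence Guarantees

In this section Assumptions 1–3 hold, $\|\mathbf w_0-\mathbf w^*\|\le\Gamma/2$, and $\Xi\le\Gamma/8$. We treat two regimes together, each with an auxiliary parameter $\gamma$:

- **Regime P:** the point-to-point model with $b\le(1-\epsilon)b_\star$. Here $\gamma=\Delta^{-1/2+\epsilon/4}$.
- **Regime B:** the broadcast model with $b\le(1/2-\epsilon)M$. Here $\gamma=\Delta^{-1/8}$.

In both regimes $\kappa=o(\gamma)$ and $b\le(1/2-\epsilon)M$.

Median screening alone need not reduce disagreement, so the proof has to use the gradient step. We show that a gap between two groups of nodes can persist only if the groups are almost exactly sorted by their local gradients. There are few such partitions, and they depend on the data but not on the graph. We then show that the Byzantine nodes cannot make the graph keep reproducing them.

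### A. Consensus guarantees

Fix a $(\sigma/M)$-net of $\mathbb W$ with at most $(1+2\Gamma M/\sigma)^d$ points. A *profile* is a vector $\phi=(-[\nabla f_j(\mathbf w)]_k)_{j\in\mathcal R}$, where $\mathbf w$ is a net point and $k$ is a coordinate. Its entries are i.i.d. and almost surely distinct. Let $P_\phi$ be their law, $\mu_\phi$ its median, and $H_\phi$ the set of the $\lfloor r/2\rfloor$ nodes with the largest entries.

Let $\mathcal H$ consist of all sets $\{j:\phi_j>u\}$ and their complements in $\mathcal R$, over all profiles $\phi$ and all real $u$. This family contains $\mathcal R$, depends only on the data, and has $\log|\mathcal H|=O(d\log M)$.

**Lemma 1.** *With high probability the following statements hold, where $C_0$ is an absolute constant.*

*(a) For every profile $\phi$ and interval $I$, the number of $j$ with $\phi_j\in I$ is within $\kappa M$ of $rP_\phi(I)$.*

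*(b) For every $S\subseteq\mathcal J$ and $x>0$, at most $C_0\Delta|S|/x^2$ nodes satisfy $|n_j(S)-p|S||\ge x$.*

*(c) For every $j$ and every $H\in\mathcal H\cup\{\mathcal B\}$, we have $|n_j(H)-p|H||\le\kappa\Delta$.*

*(d) In Regime P, for every $\phi$, each set $H\in\{H_\phi,\mathcal R\setminus H_\phi\}$ contains at least $M\Delta^{-1/2+\epsilon/3}$ nodes $j$ with*
$$n_j(\mathcal R\setminus H)-n_j(H)\ge(1-\epsilon/2)pb_\star.$$

*(e) In Regime B, put $\zeta=\epsilon^2/12$. Let $S,S'\subseteq\mathcal R$ each differ from some member of $\mathcal H$ in at most $2\gamma M$ nodes, and let $q=|S'|/r\in[\epsilon/4,1-\epsilon/4]$. Suppose $V\subseteq\mathcal B$ is such that $n_j(S\cup V)-n_j(\mathcal J)/2$ is nonnegative on $S'$ and nonpositive on $\mathcal R\setminus S'$. Then*
$$r\,h(q)\le\log\binom b{|V|}+\zeta M.$$

Lemma 1 is proved in Appendix A. The rest of this section is deterministic on its event. By (c), $|n_j(\mathcal J)-\Delta|\le2\kappa\Delta$ and $n_j(\mathcal R)>n_j(\mathcal B)$. Each median therefore lies within the range of the nonfaulty values.

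Fix a coordinate $k$. Write $x_j(t)$, $y_j(t)$, and $g_j(t)$ for the $k$-th entries of $\mathbf w_j(t)$, $\mathbf y_j(t)$, and $-\nabla f_j(\mathbf w_j(t))$, so that
$$x_j(t+1)=y_j(t)+\rho(t)g_j(t).$$
Iteration $t$ *follows* the profile $\phi$ if $|g_j(t)|\le L$ and $|g_j(t)-\phi_j|\le\kappa\sigma$ for all $j\in\mathcal R$.

Let $a(t)$ and $c(t)$ be the $(\lfloor\kappa M\rfloor+1)$-th largest and smallest of the values $y_j(t)$, $j\in\mathcal R$. The *gap* is $D(t)=a(t)-c(t)\ge0$. The velocities of its endpoints are
$$\alpha_t=\frac{a(t+1)-a(t)}{\rho(t)},\qquad \chi_t=\frac{c(t+1)-c(t)}{\rho(t)}.$$

**Lemma 2.** *Suppose iteration $t$ follows $\phi$. If $E=\{j\in\mathcal R:y_j(t)>u\}$ has at most $\kappa M$ elements, then at most $|E|/2$ nonfaulty nodes satisfy $y_j(t+1)>u+\rho(t)(\mu_\phi+\eta)$. The mirror statement holds with $<$ and $\mu_\phi-\eta$. In particular,*
$$\alpha_t\le\mu_\phi+\eta,\qquad \chi_t\ge\mu_\phi-\eta.\tag{2}$$

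The next lemma is the main step. Put $\Lambda=4(1+K)L$ and $m=\lceil2/\epsilon^2\rceil+1$.

**Lemma 3.** *(i) If iteration $t$ follows a profile, then $D(t+1)\le D(t)+\gamma\sigma\rho(t)/(4m)$.*

*(ii) Suppose iterations $t,\dots,t+m-1$ follow a common profile, and $D(\tau)>\Lambda\rho(\tau)$ for $\tau=t+1,\dots,t+m$. Then one of these iterations $\tau$ satisfies $D(\tau+1)<D(\tau)-\gamma\sigma\rho(\tau)$.*

Lemmas 2 and 3 are proved in Appendices B and C. They lead to consensus among all nonfaulty nodes.

**Theorem 1.** *In either regime, with high probability, the following holds for all attacks, all $t\ge0$, and all $i,j\in\mathcal R$:*
$$\|\mathbf w_i(t)-\mathbf w_j(t)\|_\infty\le C\rho(t)\log M,$$
*where $C$ depends only on $K$ and $L$.*

### B. Statistical optimality guarantees

By (2), the nonfaulty models move approximately along the median gradient. This gives the statistical rate.

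**Theorem 2.** *In either regime, with high probability, the following holds for all attacks, all $t\ge0$, and all $j\in\mathcal R$. The iterate $\mathbf w_j(t)$ lies in $\mathbb W$, and*
$$\|\mathbf w_j(t)-\mathbf w^*\|\le\frac{\Gamma t_0}{t+t_0}+\Xi,\qquad \Xi=\frac\omega\lambda+\frac{2K\sigma}{\lambda}\left(\frac{\sqrt d\,b}{M}+\frac{13\,d\log M}{\sqrt{pM}}\right).$$

Theorems 1 and 2 are proved together in Appendix D. For fixed $d$, with $\sigma\asymp N^{-1/2}$ and bounded skewness, the limiting error is
$$\widetilde O\left(\frac b{M\sqrt N}+\frac1{\sqrt{pMN}}+\frac1N\right).$$
For constant $p$ this is the server-based rate of [2].

**Remark 1.** The range of Regime B is optimal. If $b\ge(1/2+\epsilon)M$, Chernoff's bound gives every node a Byzantine majority with high probability. The faulty nodes then dictate every median.

## V. BRIDGE-M: Divergence Above the Threshold

We now show that the range of Regime P is optimal as well. The following theorem applies to Example 1, which satisfies all hypotheses of Section IV when $\Gamma$ is a large enough constant.

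**Theorem 3.** *Let Assumption 3 hold with $d=1$, and let $(1+\epsilon)b_\star\le b\le M/2$. Let $f(w,z)=\frac12(w-z)^2$, where $z$ has a symmetric law on $[-1,1]$ and the local sample mean $\bar z_j$ has density at most $1/\sigma$. Thus $w^*=0$ and $\lambda=1$. Define*
$$\vartheta=\frac{\epsilon\sigma b}{800M},\qquad R(0)=0,\qquad R(t+1)=R(t)+\rho(t)\max\{\vartheta,R(t)-2\}.$$
*With high probability, a point-to-point attack achieves the following for every $t\ge1$. At least $r/2-\epsilon b/8$ nonfaulty nodes satisfy $w_j(t)\ge R(t)-|w_0|$, and at least $r/2-\epsilon b/8$ satisfy $w_j(t)\le-R(t)+|w_0|$. Moreover,*
$$R(t)\ge\vartheta\log(1+t/t_0)\qquad\text{and}\qquad\liminf_{t\to\infty}R(t)/t>0.$$

The proof is in Appendix E. For $w_0=0$, every Byzantine neighbor of $j$ sends it the value $s_j(t)R(t)$, where
$$s_j(t)=\begin{cases}-\operatorname{sgn}\bar z_j,& t\text{ odd and }|\bar z_j|<R(t),\\ \phantom{-}\operatorname{sgn}\bar z_j,&\text{otherwise.}\end{cases}\tag{3}$$
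The attack uses no knowledge of the graph, and a Byzantine neighbor can read $\bar z_j$ from the message $w_j(1)$.

The attack splits the nonfaulty nodes into two nearly equal groups, so that the Byzantine messages decide the medians. Nodes whose gradients point toward the other group are made to change sides. Since (1) evaluates the gradient at the old iterate, their gradient steps then point outward. The growth is slow at first and becomes linear once $R(t)$ exceeds $2$.

The value of $b_\star$ has a simple interpretation. A node escapes control when its neighborhood favors one group by more than $pb$. This has probability about $\exp(-pb^2/(2(1-p)M))$. The attack can afford to lose a fraction $\Delta^{-1/2+o(1)}$ of the nodes, and the two quantities agree at $b=b_\star$.

**Remark 2.** Section IV needs some restriction on the initialization, even when $b=0$. Applied to the complement graph, the result of [11] splits $G(M,1/2)$ so that every node has a strict majority of its closed neighborhood on the other side. Start the two sides of Example 1 at $\pm2$. If the sides have opposite signs and magnitudes at least $u>1$, then (1) exchanges the signs and gives magnitudes at least $u+\rho(t)(u-1)$. The iterates therefore diverge.

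## VI. Conclusion

On Erdős–Rényi networks, BRIDGE-M admits consensus and statistical guarantees up to $b_\star$ point-to-point faults and up to $M/2$ broadcast faults. It fails beyond each threshold. Experiments with broadcast attacks can therefore greatly overstate its tolerance to point-to-point attacks.

The results are asymptotic and give no numerical prediction for small networks. They do not cover faults placed with knowledge of the graph, edge probabilities tending to one, or local gradients without a density.

## Appendix

### A. Proof of Lemma 1

We use four known results.

**(T1)** The empirical distribution function of $r$ i.i.d. variables differs somewhere from the true one by more than $x$ with probability at most $2e^{-2rx^2}$ [16].

**(T2)** If $\Delta\ge\log M$, the adjacency matrix of $G(M,p)$ satisfies $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt\Delta)$ in operator norm with high probability [17, Theorem 5.2].

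**(T3)** Let $X$ be a sum of independent centered variables bounded by $1$, with variance $s^2$. Bernstein's inequality gives $\mathbb P(|X|\ge x)\le2\exp(-x^2/(2s^2+2x/3))$. If $x/s\to\infty$ and $x/s^2\to0$, Kolmogorov's converse gives $\mathbb P(X\ge x)\ge\exp(-(1+o(1))x^2/(2s^2))$ [18, Theorem 5.2.2].

**(T4)** Let $Y=\sum_jY_j$, where $Y_j\in[0,1]$ depends only on the edges at $j$. Each edge affects at most two terms, so $\mathbb Ee^{uY}\le\prod_j(\mathbb Ee^{2uY_j})^{1/2}$ for all real $u$ [19]. The Chernoff–Hoeffding bounds thus hold with halved exponents (see also [20]):
$$\mathbb P(Y\ge\mathbb EY+x)\le e^{-x^2/M},\qquad \mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/16},$$
and $\mathbb P(Y\ge x)\le e^{-x/12}$ for $x\ge2\mathbb EY$.

*Part (a).* Apply (T1) with $x=\kappa/2$. Since $r\kappa^2\ge\frac12d\log^2M$, a union bound over the $e^{O(d\log M)}$ profiles suffices. From now on we condition on the data, which fixes $\mathcal H$.

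*Part (b).* The numbers $n_j(S)-p|S|$ are the entries of $(\mathbf A-\mathbb E\mathbf A+(1-p)\mathbf I)\mathbf 1_S$. By (T2), their squares sum to at most $C_0\Delta|S|$.

*Part (c).* The mean of $n_j(H)$ is within $1$ of $p|H|$, and its variance is at most $\Delta$. By (T3), each inequality fails with probability at most $2e^{-\kappa^2\Delta/3}=2e^{-d\log^2M/3}$. Take a union bound.

*Part (d).* For $j\in H$, the variable $n_j(\mathcal R\setminus H)-n_j(H)$ has mean $O(1)$ and variance $(1+o(1))(1-p)\Delta$. By (T3), it reaches $(1-\epsilon/2)pb_\star$ with probability at least $\Delta^{-(1-\epsilon/2)^2/2-o(1)}$. Since $\epsilon/2-\epsilon^2/8>\epsilon/3$, the expected number of such $j$ is at least $2M\Delta^{-1/2+\epsilon/3}\ge2\sqrt\Delta$. By (T4), the claim fails for a given $H$ with probability at most $e^{-\sqrt\Delta/8}$. A union bound applies because $d\log M=o(\sqrt\Delta)$.

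*Part (e).* There are at most $|\mathcal H|e^{Mh(2\gamma)}=e^{o(M)}$ choices for each of $S$ and $S'$. Fix them, and fix $v=|V|$.

Let $P_j^+$ and $P_j^-$ be the conditional probabilities, given the edges inside $\mathcal R$, that $2n_j(S\cup V)-n_j(\mathcal J)$ is nonnegative and nonpositive, respectively. They depend on $V$ only through $v$, and on the graph only through edges at $j$.

Let $X$ be the difference of independent binomial variables with $|S|+v$ and $M-|S|-v$ trials and success probability $p$. Put $\pi=\mathbb P(X\ge0)$. One of the binomials has at least $M/2$ trials, so every atom of $X$ has mass $O(\Delta^{-1/2})$. Each variable $2n_j(S\cup V)-n_j(\mathcal J)$ can be coupled to lie within $1$ of $X$. Hence $\mathbb EP_j^+\le\pi+o(1)$ and $\mathbb EP_j^-\le1-\pi+o(1)$.

Put $\zeta'=\zeta\epsilon/16$. By (T4) and a union bound, with high probability all $(S,S',v)$ satisfy
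$$\sum_{j\in S'}P_j^+\le(\pi q+\zeta')r,\qquad \sum_{j\in\mathcal R\setminus S'}P_j^-\le\big((1-\pi)(1-q)+\zeta'\big)r.$$
Condition on edges inside $\mathcal R$ with this property. The edges joining distinct nonfaulty nodes to $\mathcal B$ are independent. By the inequality of arithmetic and geometric means, a given $V$ meets the sign conditions of (e) with probability at most
$$\Big(\pi+\frac{\zeta'}q\Big)^{qr}\Big(1-\pi+\frac{\zeta'}{1-q}\Big)^{(1-q)r}\le e^{-rh(q)}\Big(1+\frac{\zeta'}{q(1-q)}\Big)^r\le e^{-rh(q)+\zeta M/2}.$$
Here we used $u_1^qu_2^{1-q}\le e^{-h(q)}(u_1+u_2)$ and $q(1-q)\ge\epsilon/8$. Summing over all $(S,S',V)$ with $\log\binom b{|V|}<rh(q)-\zeta M$ gives at most $e^{-\zeta M/2+o(M)}=o(1)$. ∎

### B. Proof of Lemma 2

Let $H=\{j:\phi_j>\mu_\phi+K\sigma(b/M+12\kappa)\}$. Since $b/M+12\kappa\le1/2-\epsilon/4$, Assumption 2 and Lemma 1(a) give
$$|H|\le r\Big(\frac12-\frac bM-12\kappa\Big)+\kappa M\le\frac M2-b-5\kappa M.$$
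Every nonfaulty $i\notin H\cup E$ has $x_i(t+1)\le u+\rho(t)(\mu_\phi+\eta)$. If $y_j(t+1)$ exceeds this value, then
$$n_j(H)+n_j(\mathcal B)+n_j(E)\ge n_j(\mathcal J)/2\ge\Delta/2-\kappa\Delta.$$
By Lemma 1(c), $n_j(H)+n_j(\mathcal B)\le\Delta/2-3\kappa\Delta$. Thus $n_j(E)\ge2\kappa\Delta\ge p|E|+\kappa\Delta$. By Lemma 1(b), there are at most $C_0|E|/(\kappa^2\Delta)\le|E|/2$ such nodes.

The mirror statement has the same proof. Taking $u=a(t)$ and $u=c(t)$ yields (2). ∎

### C. Proof of Lemma 3

Define four sets of nonfaulty nodes, with $\theta(\tau)=(a(\tau)+c(\tau))/2$:
$$U(\tau)=\{j:x_j(\tau)\ge a(\tau)\},\qquad W(\tau)=\{j:x_j(\tau)\le c(\tau)\},$$
$$S(\tau)=\{j:x_j(\tau)>\theta(\tau)\},\qquad S'(\tau)=\{j:y_j(\tau)>\theta(\tau)\}.$$
The sets $E^+=\{j:y_j(\tau)>a(\tau)\}$ and $E^-=\{j:y_j(\tau)<c(\tau)\}$ have at most $\kappa M$ elements each. If iteration $\tau$ follows $\phi$, the update rule gives
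$$U(\tau+1)\subseteq\{j:\phi_j\ge\alpha_\tau-\kappa\sigma\}\cup E^+,\qquad W(\tau+1)\subseteq\{j:\phi_j\le\chi_\tau+\kappa\sigma\}\cup E^-.\tag{4}$$

Say that such an iteration *stalls* if $\alpha_\tau-\chi_\tau\ge-\gamma\sigma$. Part (ii) asserts that the $m$ iterations cannot all stall. By (2), a stalling iteration has
$$\alpha_\tau\ge\mu_\phi-\eta-\gamma\sigma,\qquad \chi_\tau\le\mu_\phi+\eta+\gamma\sigma.\tag{5}$$
Now $|\mu_\phi|\le L$ and $\eta+\gamma\sigma\le K\sigma\le2KL$. So in a stalling iteration, every $j\in U(\tau+1)$ has $y_j(\tau)\ge a(\tau)-\Lambda\rho(\tau)/2$. Likewise, every $j\in W(\tau+1)$ has $y_j(\tau)\le c(\tau)+\Lambda\rho(\tau)/2$. If in addition $D(\tau)>\Lambda\rho(\tau)$, we obtain
$$U(\tau)\subseteq S(\tau)\subseteq\mathcal R\setminus W(\tau),\qquad U(\tau+1)\subseteq S'(\tau)\subseteq\mathcal R\setminus W(\tau+1).\tag{6}$$

**Regime P.** Here $\eta=O(\kappa\sigma)=o(\gamma\sigma)$, so (i) follows from (2).

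For (ii), put $H=H_\phi$. We first show that every stalling iteration $\tau$ satisfies
$$|H\setminus U(\tau+1)|\le6\gamma M,\qquad |(\mathcal R\setminus H)\setminus W(\tau+1)|\le6\gamma M.\tag{7}$$
Write $U=U(\tau+1)$. By (4) and (5), $U\setminus E^+$ lies in $\{j:\phi_j\ge\mu_\phi-2\gamma\sigma\}$. By Assumption 2 and Lemma 1(a), this set has at most $r/2+2\gamma M+\kappa M$ elements. It is nested with $H$, so $|U\setminus H|\le3\gamma M$.

More than $\kappa M$ nodes have $y_j(\tau+1)\ge a(\tau+1)$, and each of them has $n_j(U)+n_j(\mathcal B)\ge n_j(\mathcal J)/2$. Lemma 1(c) and $b=o(\kappa M)$ give $n_j(H)+n_j(\mathcal B)\le n_j(\mathcal J)/2+4\kappa\Delta$. More than $\kappa M$ nodes therefore satisfy
$$n_j(H\setminus U)-n_j(U\setminus H)\le4\kappa\Delta.\tag{8}$$
Suppose $H\setminus U$ contained a set $Z$ of size $\lceil6\gamma M\rceil$. Apply Lemma 1(b) to $Z$ and to $U\setminus H$ with $x=\gamma\Delta$. All but $O(M/(\gamma\Delta))=o(\kappa M)$ nodes would have $n_j(Z)\ge5\gamma\Delta$ and $n_j(U\setminus H)\le4\gamma\Delta$. This contradicts (8). The second bound in (7) is symmetric.

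Suppose now that iterations $t$ and $t+1$ both stall. By (6) and (7), the sets $S=S(t+1)$ and $S'=S'(t+1)$ each differ from $H$ in at most $12\gamma M$ nodes.

Assume first that $|S|\le|H|$. Apply Lemma 1(b) with $x=\sqrt\Delta$ to $H\setminus S$, $S\setminus H$, and $\mathcal B$. All but $O(\gamma M)$ of the nodes of $H$ supplied by Lemma 1(d) then satisfy
$$\begin{aligned}n_j(\mathcal R\setminus S)-n_j(S)&=n_j(\mathcal R\setminus H)-n_j(H)+2n_j(H\setminus S)-2n_j(S\setminus H)\\&\ge(1-\epsilon/2)pb_\star-4\sqrt\Delta\;>\;pb+\sqrt\Delta\;\ge\;n_j(\mathcal B).\end{aligned}$$
The strict inequality uses $b\le(1-\epsilon)b_\star$ and $pb_\star/\sqrt\Delta\to\infty$. Whatever the Byzantine nodes send, more than half of the values at such a node are at most $\theta(t+1)$, so $j\notin S'$. Hence
$$|H\setminus S'|\ge M\Delta^{-1/2+\epsilon/3}-O(\gamma M)>12\gamma M,$$
a contradiction. If $|S|>|H|$, the same argument with the nodes that Lemma 1(d) supplies in $\mathcal R\setminus H$ gives $|S'\setminus H|>12\gamma M$, again a contradiction.

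**Regime B.** Put $\delta=\Delta^{-1/4}$, so that $\kappa=o(\delta)$ and $\delta=o(\gamma)$. Fix an iteration $\tau$ that follows $\phi$. If $D(\tau+1)=0$ then (i) is trivial, so assume $D(\tau+1)>0$.

Let $\bar U$ and $\bar W$ be the sets of all nodes, faulty or not, whose message at time $\tau+1$ is at least $a(\tau+1)$ and at most $c(\tau+1)$, respectively. These sets are well defined because of the broadcast restriction. More than $\kappa M$ nodes have $n_j(\bar U)\ge\Delta/2-\kappa\Delta$. If $|\bar U|<M/2-2\delta M$, Lemma 1(b) with $x=\delta\Delta$ would allow only $C_0M/\sqrt\Delta<\kappa M$ such nodes. The same applies to $\bar W$, so
$$|\bar U|,\ |\bar W|\ge M/2-2\delta M.\tag{9}$$
The two sets are disjoint. Hence $U=U(\tau+1)$ and $W=W(\tau+1)$ cover all but $4\delta M$ nonfaulty nodes, and each has at least $(\epsilon-2\delta)M$ elements.

By (4) and Lemma 1(a), both $[\alpha_\tau-\kappa\sigma,\infty)$ and $(-\infty,\chi_\tau+\kappa\sigma]$ have $P_\phi$-mass at least $\epsilon/2$. If $I=(\chi_\tau+\kappa\sigma,\alpha_\tau-\kappa\sigma)$ is nonempty, the density on it is therefore at least $1/(K\sigma)$. A node with $\phi_j\in I$ lies in $E^+\cup E^-$ or outside $U\cup W$. Thus $r|I|/(K\sigma)\le(4\delta+3\kappa)M$. It follows that $\alpha_\tau-\chi_\tau\le O(\delta\sigma)=o(\gamma\sigma)$, which proves (i).

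For (ii), suppose all $m$ iterations stall. For each of them, put $H_\tau=\{j:\phi_j\ge\alpha_\tau-\kappa\sigma\}\in\mathcal H$. By (4), a node of $H_\tau\setminus U$ or of $(\mathcal R\setminus H_\tau)\setminus W$ satisfies one of three conditions: it is outside $U\cup W$, it is in $E^+\cup E^-$, or it has $\alpha_\tau-\kappa\sigma\le\phi_j\le\chi_\tau+\kappa\sigma$. The last interval has length at most $(\gamma+2\kappa)\sigma$. By Assumption 2 and Lemma 1(a),
$$|H_\tau\setminus U|+|(\mathcal R\setminus H_\tau)\setminus W|\le(\gamma+4\delta+5\kappa)M\le2\gamma M.\tag{10}$$
In particular, $q_\tau=|H_\tau|/r$ lies in $[\epsilon/2,1-\epsilon/2]$.

For $t\le\tau\le t+m-2$, take $S=S(\tau+1)$ and $S'=S'(\tau+1)$. By (6) and (10), they differ from $H_\tau$ and $H_{\tau+1}$, respectively, in at most $2\gamma M$ nodes. Let $V$ be the set of Byzantine nodes whose message at time $\tau+1$ exceeds $\theta(\tau+1)$. The two facts about medians in Section III show that $(S,S',V)$ satisfies the hypotheses of Lemma 1(e).

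Since $\bar U\subseteq S\cup V\subseteq\mathcal J\setminus\bar W$, the bounds (9) give $|S|+|V|=M/2+o(M)$. Equivalently,
$$|V|-b/2=-r(q_\tau-1/2)+o(M).$$
If $b\ge\zeta M$, this and $r\ge b$ yield $\big||V|/b-1/2\big|\ge|q_\tau-1/2|-o(1)$. By the symmetry, unimodality, and uniform continuity of $h$,
$$\log\binom b{|V|}\le b\,h(|V|/b)\le b\,h(q_\tau)+\zeta M.$$
If $b<\zeta M$, the resulting bound on $\log\binom b{|V|}$ is trivial.

Lemma 1(e) and $|S'|/r=q_{\tau+1}+o(1)$ now give $r\,h(q_{\tau+1})\le b\,h(q_\tau)+3\zeta M$. As $b/r\le1-2\epsilon$ and $h(q_\tau)\ge h(\epsilon/2)\ge\epsilon/2$,
$$h(q_{\tau+1})\le(1-2\epsilon)h(q_\tau)+6\zeta\le h(q_\tau)-\epsilon^2/2.$$
Over $m-1$ steps the entropy would fall by at least $1$. This is impossible because $0\le h\le\log2$. ∎

### D. Proofs of Theorems 1 and 2

We work on the event of Lemma 1 and use induction on $T$. The hypothesis, which holds for $T=0$, is that for all $t\le T$ and $i,j\in\mathcal R$,
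$$\|\mathbf w_j(t)-\mathbf w^*\|\le3\Gamma/4,\qquad \|\mathbf w_i(t)-\mathbf w_j(t)\|_\infty\le\rho(t)\log^2M.\tag{11}$$
Note that $\rho(0)\le\sigma/(\lambda\Delta)$ and $t_0\ge\Delta/(2L)$. In particular, $\rho$ changes by at most a factor of two over $O(\log M)$ iterations.

*Step 1: Profiles.* For $t\le T$, let $\widehat{\mathbf w}(t)$ be a net point nearest to the iterate of one fixed nonfaulty node. Medians lie within the nonfaulty range. So for $t\le\tau\le\min\{T,t+m-1\}$ and $j\in\mathcal R$, (11) gives
$$\|\mathbf w_j(\tau)-\widehat{\mathbf w}(t)\|\le\sigma/M+m\sqrt d\,\rho(0)(\log^2M+L)=o(\kappa\sigma).$$
By smoothness, in each coordinate these iterations all follow the profile of $\widehat{\mathbf w}(t)$.

*Step 2: The gap.* Fix a coordinate and a time $t\le T+1$. Let $t'\le t$ be the last time with $D(t')\le\Lambda\rho(t')$. It exists because $D(0)=0$. If $t\ge t'+m$, the two parts of Lemma 3 give
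$$D(t'+m)\le(\Lambda-\gamma\sigma/4)\rho(t')\le\Lambda(1-m/t_0)\rho(t')\le\Lambda\rho(t'+m),$$
where we used $1/t_0\le\sigma/\Delta=o(\gamma\sigma)$. This contradicts the choice of $t'$. So $t<t'+m$, and Lemma 3(i) gives $D(t)\le3\Lambda\rho(t)$.

*Step 3: All nodes.* Put $\ell=\lceil\log_2M\rceil$ and $t''=\max\{0,T-\ell\}$. Apply Lemma 2 repeatedly from time $t''$ to time $T$, starting with $u=a(t'')$ and, in mirror form, with $u=c(t'')$. The exceptional sets halve in each iteration, and they are empty from the start if $t''=0$. They are therefore empty at time $T$. Since $|\mu_\phi\pm\eta|\le\Lambda$, every $j\in\mathcal R$ satisfies
$$c(t'')-\Lambda\ell\rho(t'')\le y_j(T)\le a(t'')+\Lambda\ell\rho(t'').$$
Combine this with Step 2 and $|x_j(T+1)-y_j(T)|\le L\rho(T)$. We obtain the bound of Theorem 1 at time $T+1$, and hence the second part of (11).

*Step 4: Distance to $\mathbf w^*$.* By (2), in each coordinate and for $t\le T$,
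$$[c(t+1),a(t+1)]\subseteq[c(t),a(t)]+\rho(t)[\mu_\phi-\eta,\mu_\phi+\eta].$$
Working backward from time $T+1$, choose vectors $\mathbf v(t)$ whose entries lie in the intervals $[c(t),a(t)]$ and which satisfy
$$\mathbf v(t+1)=\mathbf v(t)-\rho(t)\big(\mathbf m(\widehat{\mathbf w}(t))+\mathbf e(t)\big),\qquad\|\mathbf e(t)\|_\infty\le\eta.$$
Each entry of $\mathbf v(t)$ lies within the nonfaulty range at time $t$. Thus $\mathbf v(0)=\mathbf w_0$. For $t\le T$ we also have $\mathbf v(t)\in\mathbb W$ and $\|\mathbf m(\widehat{\mathbf w}(t))-\nabla F(\mathbf v(t))\|\le\omega+\kappa\sigma$.

For $\mathbf v\in\mathbb W$ and $\rho\le\rho(0)$, Assumption 1 gives
$$\|\mathbf v-\rho\nabla F(\mathbf v)-\mathbf w^*\|\le\sqrt{1-2\lambda\rho+L'^2\rho^2}\,\|\mathbf v-\mathbf w^*\|\le(1-\lambda\rho)\|\mathbf v-\mathbf w^*\|+\rho\kappa\sigma.$$
Since $2\kappa\sigma\le\eta$, it follows that
$$\|\mathbf v(t+1)-\mathbf w^*\|\le(1-\lambda\rho(t))\|\mathbf v(t)-\mathbf w^*\|+\lambda\rho(t)\Xi.$$
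Iterating yields $\|\mathbf v(T+1)-\mathbf w^*\|\le\frac{\Gamma t_0}{2(T+1+t_0)}+\Xi$. By Step 3 and $\sqrt d\log M=o(t_0)$, we also have $\|\mathbf w_j(T+1)-\mathbf v(T+1)\|\le\frac{\Gamma t_0}{8(T+1+t_0)}$.

These two bounds give Theorem 2 at time $T+1$. Since $\Xi\le\Gamma/8$, they also give the first part of (11), which completes the induction. ∎

### E. Proof of Theorem 3

The update is $w_j(t+1)=y_j(t)+\rho(t)(\bar z_j-w_j(t))$. Subtracting $w_0\prod_{\tau<t}(1-\rho(\tau))$ from all values at time $t$ preserves this recursion, and the shift is at most $|w_0|$ in size. We may therefore assume $w_0=0$ and use the attack (3).

Put $\beta=\epsilon b/50$, so that $\vartheta=\sigma\beta/(16M)$. Since $b\ge b_\star$, both $\beta/\sqrt M$ and $p\beta/\sqrt\Delta$ tend to infinity. Also, $2/t_0\le\vartheta\le1$.

*Step 1: The random event.* For $u\ge0$, define
$$S_u=\{j:\bar z_j\ge u\text{ or }-u<\bar z_j<0\},\qquad Z_u=\{j:\big||\bar z_j|-u\big|<2\vartheta\}.$$
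A nonfaulty node belongs to $S_u$ with probability $1/2$, by symmetry. It belongs to $Z_u$ with probability at most $8\vartheta/\sigma=\beta/(2M)$. By (T1), with high probability every $u$ satisfies
$$\big||S_u|-r/2\big|\le\beta,\qquad|Z_u|\le\beta.\tag{12}$$
Condition on such data, and let
$$T_u=\{j\in\mathcal R:|n_j(S_u)-n_j(\mathcal R\setminus S_u)|>(1+\epsilon/2)pb_\star+2p\beta\}.$$
The difference inside the absolute value has mean at most $2p\beta+1$ in size and variance at most $(1-p)\Delta$. By (T3),
$$\mathbb P(j\in T_u)\le2\Delta^{-(1+\epsilon/2)^2/2+o(1)}\le\Delta^{-1/2}.$$
Thus $\mathbb E|T_u|=o(\beta)$. There are at most $M+1$ distinct sets $S_u$, so (T4) shows that with high probability $|T_u|\le\beta$ for all $u$. We also assume the conclusion of Lemma 1(b), whose proof uses only Assumption 3.

*Step 2: Size of one step.* Let $Q(t)=\max\{R(t),\max_{j\in\mathcal R}|w_j(t)|\}$. All messages at time $t$ are at most $Q(t)$ in size. Hence $1+Q(t+1)\le(1+\rho(t))(1+Q(t))$, which gives $1+Q(t)\le(t+t_0)/t_0$. Consequently,
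$$|w_j(t+1)-y_j(t)|\le\frac1{t_0}\le\frac\vartheta2,\qquad 0\le R(t+1)-R(t)\le\frac1{t_0}\le\frac\vartheta2.\tag{13}$$

*Step 3: Control of the medians.* Define the sets of nonfaulty nodes
$$Y(t)=\{j:y_j(t)\ne s_j(t)R(t)\},\qquad X(t+1)=\{j:s_j(t)w_j(t+1)<R(t+1)\}.$$
We prove by induction that $|Y(t)|\le2\beta$ and $|X(t+1)|\le5\beta$. At time zero all messages vanish, so $Y(0)=\emptyset$. Since $w_j(1)=\rho(0)\bar z_j$, we also have $X(1)\subseteq Z_0$.

Let $t\ge1$. The set $\{j:s_j(t-1)=1\}$ equals some $S_u$. Outside $X(t)$, its members send values at least $R(t)$, and the other nonfaulty nodes send values at most $-R(t)$. Suppose that
$$n_j(\mathcal B)>|n_j(S_u)-n_j(\mathcal R\setminus S_u)|+2n_j(X(t)).\tag{14}$$
Then more than half of the values at $j$ are at least $s_j(t)R(t)$, and more than half are at most $s_j(t)R(t)$. So $j\notin Y(t)$.

Apply Lemma 1(b) with $x=p\beta$ to $\mathcal B$ and $X(t)$, both of size $O(\beta)$. All but $o(\beta)$ nodes have $n_j(\mathcal B)>p(b-\beta)$ and $n_j(X(t))\le6p\beta$. Moreover,
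$$b-(1+\epsilon/2)b_\star\ge\epsilon b/3\ge15\beta.$$
Every such node outside $T_u$ therefore satisfies (14). This proves $|Y(t)|\le2\beta$.

*Step 4: Outward motion.* Let $j\notin Y(t)\cup Y(t-1)\cup Z_{R(t)}$. By (13), $|w_j(t)-s_j(t-1)R(t)|\le\vartheta$. Hence
$$s_j(t)w_j(t+1)\ge R(t)+\rho(t)\big[s_j(t)\bar z_j-s_j(t)s_j(t-1)R(t)-\vartheta\big].$$
If $|\bar z_j|\ge R(t)+2\vartheta$, then $s_j(t)=s_j(t-1)=\operatorname{sgn}\bar z_j$. Otherwise $|\bar z_j|\le R(t)-2\vartheta<R(t-1)$, and $s_j(t)=-s_j(t-1)$. In both cases the bracket is at least
$$\big||\bar z_j|-R(t)\big|-\vartheta\ge\max\{\vartheta,R(t)-2\}.$$
Thus $j\notin X(t+1)$. It follows that $|X(t+1)|\le2\beta+2\beta+\beta$, which completes the induction.

By (12), at each time $t\ge1$ at least $r/2-6\beta\ge r/2-\epsilon b/8$ nonfaulty iterates lie in each of $[R(t),\infty)$ and $(-\infty,-R(t)]$. Finally, $R(t)\ge\vartheta\sum_{\tau<t}\rho(\tau)\ge\vartheta\log(1+t/t_0)$, so $R(t)$ eventually exceeds $2$. From then on $R(t+1)-2\ge(1+\rho(t))(R(t)-2)$, so $(R(t)-2)/(t+t_0)$ is positive and nondecreasing. ∎

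## References

[1] C. Fang, Z. Yang, and W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, 2022; arXiv:1908.08098.

[2] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. ICML*, 2018.

[3] Z. Yang and W. U. Bajwa, "ByRDiE: Byzantine-resilient distributed coordinate descent for decentralized learning," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[4] C. Fang, R. Dixit, W. U. Bajwa, and M. Gürbüzbalaban, "RESIST: Resilient decentralized learning using consensus gradient descent," *Trans. Mach. Learn. Res.*, 2026; arXiv:2502.07977.

[5] K. Kuwaranancharoen and S. Sundaram, "On the geometric convergence of Byzantine-resilient distributed optimization algorithms," arXiv:2305.10810.

[6] Z. Wu, T. Chen, and Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," *IEEE Trans. Signal Process.*, vol. 71, 2023; arXiv:2206.04568.

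[7] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

[9] B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, and C. Scheideler, "Stabilizing consensus with the power of two choices," in *Proc. SPAA*, 2011.

[10] H. Zhang and S. Sundaram, "A simple median-based resilient consensus algorithm," in *Proc. Allerton Conf.*, 2012.

[11] D. Minzer, A. Sah, and M. Sawhney, "On perfectly friendly bisections of random graphs," arXiv:2305.03543.

[12] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[13] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," in *Proc. PODC*, 2019.

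[14] W. Krauth and M. Mézard, "Storage capacity of memory networks with binary couplings," *J. Physique*, vol. 50, 1989.

[15] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[17] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[18] W. F. Stout, *Almost Sure Convergence*. Academic Press, 1974.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[20] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Structures Algorithms*, vol. 47, 2015; arXiv:1205.1478.
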